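# A Short Proof of Exponential Convergence, with a Corrected Rate, for a Continuous-Time Accelerated Distributed Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the convergence theorem of Fitri and Kim (2020) for distributed optimization over a connected undirected graph, where the local costs are $\mu$-strongly convex with globally Lipschitz gradients and the integral states initially sum to zero. A linear change of variables reduces the analysis to one energy identity with two cross terms. This gives exponential convergence for every positive coupling gain. The rate $\eta\rho$ stated in the original theorem is false for small $\mu$. Under the original hypotheses, it is shown that this rate holds for all admissible costs if and only if $\rho(1-\rho)\le\mu$, and that otherwise the exact worst-case rate is $\eta(1-\sqrt{1-4\mu})/2$. A two-agent example illustrates the correction.

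**Keywords:** consensus, distributed optimization, exponential convergence, heavy-ball method, Lyapunov function

## 1. INTRODUCTION

In distributed optimization, a network of agents minimizes a sum of private costs by communicating with neighbors only. A common continuous-time design combines local gradients with proportional-integral feedback on the disagreement. Its exponential convergence is established by Kia et al. (2015) for first-order agents and by Yi et al. (2018) for a second-order variant. Fitri and Kim (2020) introduce momentum by applying both the gradient and the feedback to an auxiliary variable. Their main theorem asserts exponential convergence, at an explicit rate, when the coupling gain is large enough. Its proof differentiates a quadratic function and applies Young's inequality six times. It also uses the spectral gap of the Laplacian on vectors that may have a consensus component, where that bound fails. We know of no other proof of the theorem.

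The tools used below come from two lines of work. The first analyzes momentum through energies that contain the cost itself, e.g., Wibisono et al. (2016) and, in the primal-dual setting, Luo (2021). Sharp rates for the centralized heavy-ball equation are given by Aujol et al. (2022) and Dobson et al. (2023). For a single agent, our energy is exactly the one in Theorem 3.1 of Pasechnyuk-Vilensky and Takáč (2026), and our lower bound is the standard quadratic example, also used there. The second line concerns the integral, or dual, state. Kia et al. (2015) weight it by the inverse Laplacian and couple it to the primal state through a cross term; see also Qu and Li (2019). Chen and Wei (2022) and You et al. (2024) instead add a linear function of the dual variable to the primal one. Our step is to apply the heavy-ball substitution to the consensus component only, and the primal-dual substitution to the disagreement only, so that the two do not interfere.

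The paper makes two contributions. The first is a short proof that the algorithm converges exponentially for every positive gain, under the original assumptions on the costs, the graph and the initial state. The second concerns the stated rate, which cannot be proved in the generality claimed because it is false when the costs are too flat. We prove it for exactly those parameters for which it is true, and find the best possible rate for the others. None of the convergence results cited above is used.

## 2. NOTATION AND PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\succeq$ is the positive semidefinite order. Let $\mathbf L$ be the Laplacian of a connected, undirected, weighted graph on $N\ge2$ nodes, and let $\lambda_2>0$ be its second smallest eigenvalue. For a gain $\kappa>0$, put

$$
\mathbf K=\kappa\,\mathbf L\otimes\mathbf I_d,\qquad k=\kappa\lambda_2,\qquad
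\mathbf J=\tfrac1N\mathbf 1_N\mathbf 1_N^\top\otimes\mathbf I_d,\qquad \boldsymbol\Pi=\mathbf I-\mathbf J .
$$

The matrices $\mathbf J$ and $\boldsymbol\Pi$ are the orthogonal projections onto the consensus and disagreement subspaces. We have $\mathbf{KJ}=\mathbf{JK}=\mathbf 0$ and $\mathbf K\succeq k\boldsymbol\Pi$, so $\mathbf K$ is invertible on the range of $\boldsymbol\Pi$.

As in the original proof, we use the cocoercivity of gradients (Nesterov, 2004, Theorem 2.1.5): if $g$ is differentiable and both $g$ and $\frac M2\|\cdot\|^2-g$ are convex, then for all $\mathbf a,\mathbf b$,

$$
\|\nabla g(\mathbf a)-\nabla g(\mathbf b)\|^2\le M(\mathbf a-\mathbf b)^\top(\nabla g(\mathbf a)-\nabla g(\mathbf b)).\tag{1}
$$

## 3. PROBLEM STATEMENT AND ALGORITHM

### 3.1 Problem Formulation

Agent $i$ holds a cost $f_i:\mathbb R^d\to\mathbb R$, and the network has to solve

$$
\min_{\boldsymbol\theta\in\mathbb R^d}\ \sum_{i=1}^N f_i(\boldsymbol\theta).\tag{2}
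$$

**Assumption 1.** The agents communicate over a connected undirected graph. For constants $0<\mu\le M$, every $f_i$ is differentiable and $\mu$-strongly convex, with a globally $M$-Lipschitz gradient.

Agent-dependent constants are covered by taking $\mu=\min_i\mu_i$ and $M=\max_iM_i$. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$, write $f(\mathbf x)=\sum_if_i(\mathbf x_i)$. Let $\boldsymbol\theta^*$ be the unique solution of (2), and set $\mathbf x^*=\mathbf 1_N\otimes\boldsymbol\theta^*$ and $\mathbf v^*=-\nabla f(\mathbf x^*)$. The optimality of $\boldsymbol\theta^*$ means that $\mathbf J\mathbf v^*=\mathbf 0$.

### 3.2 The Distributed Algorithm and Its Stated Rate

For $\eta>0$, the algorithm of Fitri and Kim (2020) is

$$
\dot{\mathbf x}=\eta(\mathbf z-\mathbf x),\qquad
\dot{\mathbf z}=-\eta\big(\nabla f(\mathbf x)+\mathbf K\mathbf z+\mathbf v\big),\qquad
\dot{\mathbf v}=\eta\mathbf K\mathbf z.\tag{3}
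$$

Throughout, the initial state is arbitrary except that $\sum_i\mathbf v_i(0)=\mathbf 0$. Solutions exist for all time since the vector field is globally Lipschitz. Let $\mathbf e=(\mathbf x-\mathbf x^*,\mathbf z-\mathbf x^*,\mathbf v-\mathbf v^*)$. We say that (3) *converges with rate* $\eta r$ if there is a constant $C$ such that all these solutions satisfy

$$
\|\mathbf e(t)\|\le Ce^{-\eta rt}\|\mathbf e(0)\|,\qquad t\ge0.\tag{4}
$$

Theorem 2 of Fitri and Kim (2020) assumes, in addition to Assumption 1, that for some $\phi>2M$,

$$
\xi:=4k\phi-5\phi^2+4\phi+4\mu\phi-8\mu M>0,\qquad
\gamma:=4k\phi-7\phi^2-4\phi-9>0.\tag{5}
$$

It asserts exponential convergence to $\mathbf x^*$ with rate at least $\eta\rho$, where

$$
\rho=\frac{\min\{\xi/4,\ \gamma/4,\ 1/5\}}{\lambda_{\max}(\mathbf B)},\qquad
\mathbf B=\frac12\begin{bmatrix}\phi(\mathbf I+\mathbf K)&\phi\mathbf I&\mathbf 0\\ \phi\mathbf I&(\phi+1)\mathbf I&\mathbf I\\ \mathbf 0&\mathbf I&\mathbf I\end{bmatrix}.\tag{6}
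$$

The off-diagonal $\phi$ is printed there as an undefined $\psi$. Its value is fixed by their Lyapunov function, and it plays no role in the proofs of Section 4.

## 4. MAIN RESULT

We first put (3) in a form in which every variable is damped. Given a target rate $r>0$, define

$$
g(\mathbf y)=f(\mathbf x^*+\mathbf y)-f(\mathbf x^*)-\nabla f(\mathbf x^*)^\top\mathbf y-\tfrac{r(1-r)}2\|\mathbf J\mathbf y\|^2,
\qquad
\mathbf S=(1-2r)\mathbf K+4r^2\mathbf I .
$$

**Lemma 1.** Let Assumption 1 hold, with $\kappa>0$ and $\eta=1$. Along (3), there is a unique $\mathbf q$ in the range of $\boldsymbol\Pi$ with $\mathbf K\mathbf q=\mathbf v-\mathbf v^*$. With

$$
\mathbf y=\mathbf x-\mathbf x^*,\qquad \mathbf w=\mathbf z-\mathbf x^*-r\mathbf J\mathbf y+2r\mathbf q,\qquad \mathbf h=\nabla g(\mathbf y),
$$

the algorithm becomes

$$
\dot{\mathbf y}=\mathbf w-(1-r)\mathbf y-r\boldsymbol\Pi\mathbf y-2r\mathbf q,\tag{7a}
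$$

$$
\dot{\mathbf w}=-\mathbf h-r\mathbf w-(\mathbf K-3r\boldsymbol\Pi)\mathbf w-\mathbf S\mathbf q,\tag{7b}
$$

$$
\dot{\mathbf q}=\boldsymbol\Pi\mathbf w-2r\mathbf q.\tag{7c}
$$

**Proof.** Since $\mathbf J\dot{\mathbf v}=\mathbf 0$ and $\mathbf J\mathbf v(0)=\mathbf J\mathbf v^*=\mathbf 0$, the vector $\mathbf v-\mathbf v^*$ stays in the range of $\boldsymbol\Pi$. Hence $\mathbf q$ is well defined and $\dot{\mathbf q}=\boldsymbol\Pi\mathbf z$. Substituting $\mathbf z=\mathbf x^*+\mathbf w+r\mathbf J\mathbf y-2r\mathbf q$ gives (7a), (7c) and

$$
\dot{\mathbf z}=-\mathbf h-r(1-r)\mathbf J\mathbf y-\mathbf K\mathbf w-(1-2r)\mathbf K\mathbf q .
$$

Adding $-r\mathbf J\dot{\mathbf y}=-r\mathbf J\mathbf w+r(1-r)\mathbf J\mathbf y$ and $2r\dot{\mathbf q}=2r\boldsymbol\Pi\mathbf w-4r^2\mathbf q$ gives (7b). ∎

Part (a) of the next theorem is the convergence result. Parts (b) and (c) settle the rate (6).

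**Theorem 2.** Let Assumption 1 hold, let $\kappa,\eta>0$, and let $\sum_i\mathbf v_i(0)=\mathbf 0$.

(a) The algorithm (3) converges with rate $\eta r$ for every $r>0$ such that

$$
r(1-r)\le\mu,\qquad 3r\le k,\qquad r\Big(3+\sqrt{M/\mu}+2M/k\Big)\le1.\tag{8}
$$

All sufficiently small $r>0$ satisfy (8), so the convergence is always exponential.

(b) If $\phi>2M$ and (5) hold, then (3) converges with rate $\eta r$ for every $r\in(0,\rho]$ such that $r(1-r)\le\mu$.

(c) If $r(1-r)>\mu$, then for the admissible costs $f_i=\frac\mu2\|\cdot\|^2$, whatever the graph and the gain, some solution has $\|\mathbf x(t)-\mathbf x^*\|\,e^{\eta rt}\to\infty$.

**Proof.** (a) Rescale time so that $\eta=1$, and note that (8) forces $r\le1/4$. Since $0\le r(1-r)\le\mu$, both $g$ and $\frac M2\|\cdot\|^2-g$ are convex. Also $g(\mathbf 0)=0$ and $\nabla g(\mathbf 0)=\mathbf 0$. Thus $\Delta:=\mathbf y^\top\mathbf h$ satisfies

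$$
0\le g(\mathbf y)\le\Delta,\qquad \|\mathbf h\|^2\le M\Delta,\qquad \mu\|\boldsymbol\Pi\mathbf y\|^2\le\Delta.\tag{9}
$$

These follow, in order, from convexity, from (1), and from $\Delta\ge\mu\|\mathbf y\|^2-r(1-r)\|\mathbf J\mathbf y\|^2$.

Take the energy

$$
V=g(\mathbf y)+\tfrac12\|\mathbf w\|^2+\tfrac12\mathbf q^\top\mathbf S\mathbf q .
$$

In its derivative along (7), the terms $\pm\mathbf h^\top\mathbf w$ cancel. So do the terms $\pm\mathbf w^\top\mathbf S\mathbf q$, because $\boldsymbol\Pi\mathbf S\mathbf q=\mathbf S\mathbf q$. What remains is

$$
\dot V+2rV=2rg(\mathbf y)-(1-r)\Delta-r\,\mathbf h^\top\boldsymbol\Pi\mathbf y-r\big(2\mathbf h^\top\mathbf q+\mathbf q^\top\mathbf S\mathbf q\big)-\mathbf w^\top(\mathbf K-3r\boldsymbol\Pi)\mathbf w .
$$

Here $\mathbf K-3r\boldsymbol\Pi\succeq\mathbf 0$ since $3r\le k$, and $\mathbf q^\top\mathbf S\mathbf q\ge\frac k2\|\mathbf q\|^2$ since $r\le1/4$ and $\mathbf q=\boldsymbol\Pi\mathbf q$. By (9), the Cauchy–Schwarz and Young inequalities give

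$$
-\mathbf h^\top\boldsymbol\Pi\mathbf y\le\sqrt{M/\mu}\;\Delta,\qquad
-2\mathbf h^\top\mathbf q-\mathbf q^\top\mathbf S\mathbf q\le\tfrac2k\|\mathbf h\|^2\le\tfrac{2M}k\Delta .
$$

Therefore

$$
\dot V+2rV\le\Big[r\big(3+\sqrt{M/\mu}+2M/k\big)-1\Big]\Delta\le0,
$$

and $V(t)\le e^{-2rt}V(0)$. As $0\le g(\mathbf y)\le\frac M2\|\mathbf y\|^2$, both $\mathbf w$ and $\mathbf q$ are $O(e^{-rt}\|\mathbf e(0)\|)$. Equation (7a) is a linear system in $\mathbf y$ with decay rate $1-r>r$ and input $\mathbf w-2r\mathbf q$, so variation of constants gives the same bound for $\mathbf y$. Since $\mathbf e$ is linear in $(\mathbf y,\mathbf w,\mathbf q)$, (4) follows.

(b) It suffices to check the last two conditions in (8). The first diagonal block of $\mathbf B$ gives $\lambda_{\max}(\mathbf B)\ge k\phi/2$, so $r\le\rho\le2/(5k\phi)$. From $\gamma>0$ we get $k\phi>2$, and also $k>4$ because $7\phi^2+9\ge12\phi$. Using $\phi>2M$ and $\mu\ge r(1-r)$, we obtain

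$$
r\le\rho<\frac15,\qquad rM<\frac1{5k}<\frac1{20},\qquad \frac{r^2M}{\mu}\le\frac{rM}{1-r}<\frac1{16}.
$$

Hence $3r<k$ and $r\big(3+\sqrt{M/\mu}+2M/k\big)<\frac35+\frac14+\frac1{40}<1$.

(c) Choose $\sigma\in(0,r)$ with $\sigma(1-\sigma)=\mu$. For any $\mathbf c\ne\mathbf 0$,

$$
\mathbf x_i(t)=e^{-\eta\sigma t}\mathbf c,\qquad \mathbf z_i(t)=(1-\sigma)\mathbf x_i(t),\qquad \mathbf v_i(t)=\mathbf 0\tag{10}
$$

solves (3), while $\mathbf x^*=\mathbf 0$. ∎

**Remark 3.** Under the hypotheses of Fitri and Kim (2020), there are exactly two cases.

- If $\rho(1-\rho)\le\mu$, their rate $\eta\rho$ holds. Since $\rho<1/5$, this is always the case when $\mu\ge4/25$.
- If $\rho(1-\rho)>\mu$, their rate fails for some admissible costs. The number $\sigma=(1-\sqrt{1-4\mu})/2$ is then smaller than $\rho$. The rate $\eta\sigma$ holds by (b), and (10) shows that it cannot be improved.

If $\eta\rho$ is read as a rate for the squared error, the same two cases arise with $\rho/2$ in place of $\rho$.

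## 5. EXAMPLE

The second case of Remark 3 does occur. Take two agents joined by an edge of weight one, so that $\lambda_2=2$, and let

$$
d=1,\qquad f_1(\theta)=f_2(\theta)=\tfrac\mu2\theta^2,\qquad \mu=M=0.0099,\qquad \phi=1,\qquad\kappa=3 .
$$

Then $\phi>2M$, $\gamma=4$ and $\xi>23$, so all the original hypotheses hold. The absolute row sums of $\mathbf B$ are at most $4$, which gives $\rho\ge1/20$. However, (10) is a solution with $\sigma=1/100$. Its error decays with rate $\eta/100$ and its squared error with rate $\eta/50$, both smaller than $\eta\rho$.

The step of the original proof that fails is the bound $\mathbf a^\top(\mathbf L\otimes\mathbf I_d)\mathbf a\ge\lambda_2\|\mathbf a\|^2$, applied to $\mathbf a=\mathbf x$ and $\mathbf a=\mathbf z$. Along (10), its left side is zero and its right side is positive.

## 6. CONCLUSION

For strongly convex costs with Lipschitz gradients on a connected undirected graph, and integral states that initially sum to zero, one change of variables and one energy identity prove that the algorithm of Fitri and Kim (2020) converges exponentially for every positive gain. Under their gain conditions, the same estimate gives their rate whenever $\rho(1-\rho)\le\mu$, and the exact worst-case rate otherwise. The cancellation in the identity relies on the symmetry of the Laplacian, so directed graphs would need a further argument.
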